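\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CVaR}{\operatorname{CVaR}_\lambda}
\newcommand{\eps}{\varepsilon}

\title{An almost linear-time solver for unsmoothed CVaR optimal control with log-normal Monte Carlo inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

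\begin{document}
\maketitle

\begin{abstract}
We study the cost of minimizing the Conditional Value at Risk (CVaR) of a tracking functional, without smoothing, for a diffusion equation whose only source is an unconstrained distributed control. The problem is discretized with $N_h$ finite element unknowns and $N$ Monte Carlo samples of a log-normal coefficient. The underlying Gaussian field is stationary, with nonnegative covariance and $C^{1,\beta}$ paths, and the target state has some positive Sobolev regularity. We give a scheme that coarsens both the mesh and the set of samples. Given access to the matrix entries, it computes the discrete optimal control to accuracy $\delta$ in
\[
N^{o(1)}\big((1-\lambda)NN_h+N\big)\log^C(N_h/\delta)
\]
operations, with probability tending to one as $N\to\infty$. The bound is uniform in the mesh size, in the regularization parameter $\nu\in[0,1]$ and in the confidence level $\lambda\in[1/N,1-1/N]$. For the worst-case problem it is almost linear in $N_h+N$.

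The proof rests on a mesh-independent estimate of the number of samples whose optimal cost is close to the Value at Risk. For arbitrary samples, the same complexity would yield an almost linear-time algorithm for dense systems of linear inequalities.
\end{abstract}

\noindent\textbf{Keywords:} optimization under uncertainty, Conditional Value at Risk, multilevel methods, random PDEs

\noindent\textbf{MSC Classification:} 65K10, 65N55, 65Y20, 90C15, 49M41

\section{Introduction}\label{sec:intro}

The subject of this work is the number of arithmetic operations needed to solve the risk-averse optimal control problem
\begin{equation}\label{eq:ocp}
\begin{aligned}
&\min_{u\in V_h}\ \CVaR\Big[\Big(\tfrac12\|y_j-y_d\|^2_{L^2(\D)}\Big)_{j=1}^N\Big]+\frac{\nu}{2}\|u\|^2_{L^2(\D)},\\
&\text{where } y_j\in V_h \text{ solves } \int_\D\kappa_j\nabla y_j\cdot\nabla v\,dx=\int_\D uv\,dx\quad\forall v\in V_h .
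\end{aligned}
\end{equation}
Here $V_h$ is a finite element space of dimension $N_h$, the coefficients $\kappa_1,\dots,\kappa_N$ are independent samples of a log-normal field, and the control $u$ is the same for all samples. The Conditional Value at Risk of level $\lambda$ is the average of the
\[
n:=(1-\lambda)N
\]
largest costs \cite{RU}. For $n=1$ one obtains the worst-case problem. Precise definitions are given in Section~\ref{sec:problem}.

If CVaR is replaced by the sample mean, the optimality conditions form a linear system with $(2N+1)N_h$ unknowns. Preconditioners for it are analyzed in \cite{NV}. Ciaramella, Nobile and Vanzan \cite{CNV} proposed a collective multigrid method whose cycle costs $O(NN_h)$ operations, and observed iteration counts that are insensitive to $h$, $N$ and $\nu$. They also treated \eqref{eq:ocp}, after smoothing CVaR with a parameter $\eps$ as in \cite{KS16}. There robustness is lost: the Newton matrices contain dense terms that grow as $\eps\to0$, and the average number of GMRES iterations rises from about 15 to about 56 between $\eps=10^{-2}$ and $\eps=10^{-4}$. In addition, their hierarchy keeps all $N$ samples on every level, and they leave open how a smoother should be combined with a coarsening of the samples \cite[Remark 1]{CNV}. This raises the question of whether the unsmoothed problem can be solved with multigrid-like complexity at all.

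Several methods deal with the nonsmoothness of CVaR, among them primal-dual and augmented Lagrangian methods \cite{KS22,RALES} and adaptive smoothing \cite{Asness}. The closest complexity result is due to Lan and Zhang \cite{LZ}. For smooth costs and a strongly convex objective, they need only $O(\log(1/\delta))$ evaluations of all $N$ gradients to reach accuracy $\delta$. However, each step requires the solution of a nonsmooth subproblem, which for \eqref{eq:ocp} involves a dense $N_h\times N$ matrix, and the cost of their inner iteration grows like a power of $1/\delta$. Interior point methods depend logarithmically on $\delta$, but one classical factorization with this matrix already costs $NN_h\min\{N,N_h\}$ operations. We know of no earlier bound for \eqref{eq:ocp} that is both polylogarithmic in $\delta$ and almost linear in $NN_h$.

We prove such a bound, and in fact a smaller one. Assume that $\log\kappa$ is a stationary Gaussian field with nonnegative covariance and $C^{1,\beta}$ paths. Assume also that $y_d$ has some positive Sobolev regularity and is not orthogonal to the coarsest finite element space. Theorem~\ref{thm:main} shows that, with probability at least $1-e^{-\sqrt{\log N}}$, the minimizer of \eqref{eq:ocp} can be computed to accuracy $\delta$ in
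\begin{equation}\label{eq:mainbound}
e^{C\sqrt{\log N}}\,\big((1-\lambda)NN_h+N\big)\,\log^C(N_h/\delta)
\end{equation}
operations. The constant $C$ does not depend on $h$, $N$, $\delta$, $\nu\in[0,1]$ or $\lambda\in[1/N,1-1/N]$, and the domain need not be convex. The term $(1-\lambda)NN_h$ is the size of the stiffness matrices of the tail samples alone. Thus, up to the subpolynomial and logarithmic factors, a higher confidence level makes the problem cheaper. The worst-case problem costs about as much as one deterministic solve plus one operation per sample.

The scheme first uses a coarse mesh to discard the samples that lie well below the Value at Risk. On the fine mesh it then merges, at every step, all samples that lie safely above the Value at Risk into one linear term. Only the samples in a shrinking band remain nonsmooth. The main point is to show that this band contains few samples. Theorem~\ref{thm:band} bounds the number of samples within a small distance $\eta$ of the optimal Value at Risk by $N^{o(1)}(n\sqrt\eta+\sqrt n)$. This is not a statement about independent random variables: the optimal control depends on all samples and pushes their costs together, and a dimension count would allow up to $N_h+1$ exact ties. No density is assumed for the cost. The required anti-concentration is derived from the state equation. As a by-product, we obtain a mesh-independent bound on the probability that a new sample exceeds the computed Value at Risk (Corollary~\ref{cor:calibration}).

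Several ingredients have a history. Merging the observations on either side of a band is the preprocessing idea of Portnoy and Koenker \cite{PK} for quantile regression with few unknowns. Its certified version is known as safe screening \cite{OST}. The removal of non-tail scenarios is studied in \cite{AHP,FTW}, and their detection by a cheap model with error bounds in \cite{HKTW}. Our outer iteration is Nesterov's gradient method for minimax problems \cite[Section 2.3]{Nesterov}, which also underlies \cite{LZ}, and our change of variables is the factorization of Pearson and Wathen \cite{PW}. Leave-one-out stability is a standard tool in learning theory \cite{BE}. What is new is the estimate of the band, a comparison of two meshes that is uniform in $\nu$, and the complexity that results from them.

We stress that \eqref{eq:mainbound} is an asymptotic statement about the solver. The constant $C$ is large, and no numerical experiments are reported. We assume that any entry of a stiffness matrix, on any mesh of the hierarchy, is available at unit cost, so the generation of the random field is not counted. The sample set is given, and we do not try to balance sampling and discretization errors, as multilevel stochastic gradient methods do \cite{BGSV}.

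Section~\ref{sec:problem} sets up the problem and proves the estimates that are uniform in $\nu$. Section~\ref{sec:scheme} describes the scheme and bounds its cost in terms of the number of samples near the Value at Risk. Section~\ref{sec:mc} estimates this number for Monte Carlo samples and proves the main theorem. Section~\ref{sec:hard} shows that, for arbitrary samples, \eqref{eq:ocp} contains dense linear feasibility problems. Section~\ref{sec:conc} concludes.

\section{A CVaR optimal control problem with log-normal coefficients}\label{sec:problem}

Let $\D\subset\R^d$, $d\le3$, be a bounded Lipschitz polytope. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\D)$, and use $\|\cdot\|$ also for the induced operator norm. Uniform refinement of a simplicial mesh gives nested, shape-regular, quasi-uniform meshes, indexed by $h\in\{1,\frac12,\frac14,\dots\}$, whose elements have diameter comparable to $h$. The space $V_h\subset H^1_0(\D)$ consists of continuous piecewise linear functions. We denote by $P_h$ the $L^2$-projection onto $V_h$ and by $I_h$ the nodal interpolant. We fix exponents $0<\beta\le1$ and $0<\sigma<\min\{\beta,\frac12\}$.

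\begin{assumption}\label{ass:data}
The target satisfies $y_d\in H^\sigma(\D)$ and $\|y_d\|=1$, and it is not orthogonal to the coarsest space $V_1$. Moreover $\nu\in[0,1]$.
\end{assumption}

\begin{assumption}\label{ass:field}
The coefficients are $\kappa_j=e^{g_j}$, where $g_1,\dots,g_N$ are independent copies of a centered stationary Gaussian field $g$ on $\R^d$. The paths of $g$ are almost surely locally $C^{1,\beta}$, and its covariance function satisfies $c_g\ge0$ and $c_g(0)>0$.
\end{assumption}

The normalization of $y_d$ is only a scaling. Assumption~\ref{ass:field} covers the squared exponential covariance and the Mat\'ern covariances of smoothness larger than one, with any variance and correlation length. Assumption~\ref{ass:data} is in force throughout, whereas Assumption~\ref{ass:field} is used only in Section~\ref{sec:mc}.

For $K\ge2$, we call a coefficient \emph{$K$-regular} if $\|\log\kappa\|_{C^{1,\beta}(\overline\D)}\le\log K$. In this section and the next, $\kappa_1,\dots,\kappa_N$ are arbitrary $K$-regular coefficients and $n\in[1,N]$ is a real number. The letters $C$ and $c$ denote positive constants that depend only on $\D$, the mesh hierarchy, $\beta$, $\sigma$, $y_d$ and, in Section~\ref{sec:mc}, on $c_g$. We write
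\[
a\lesssim b\quad\text{if}\quad a\le K^Cb .
\]
In particular, $K$-regular coefficients satisfy $\|\kappa^{\pm1}\|_{C^{1,\beta}}\lesssim1$.

For $a\in\R^N$, the CVaR of level $\lambda=1-n/N$ is
\begin{equation}\label{eq:cvar}
\CVaR[a]=\min_{t\in\R}\Big\{t+\frac1n\sum_{j}(a_j-t)^+\Big\}=\max_{\theta\in\Theta}\frac1n\sum_{j}\theta_ja_j,\qquad
\Theta:=\Big\{\theta\in[0,1]^N:\sum_j\theta_j=n\Big\}.
\end{equation}
Put $m:=\lceil n\rceil$. The minimum is attained at the $m$-th largest entry $t$ of $a$, which we call the Value at Risk. A vector $\theta\in\Theta$ attains the maximum if and only if there is no pair $i,j$ with $a_i>a_j$, $\theta_i<1$ and $\theta_j>0$. In that case $\theta_j=1$ when $a_j>t$, and $\theta_j=0$ when $a_j<t$. Both CVaR and the order statistics of $a$ are monotone, and they are $1$-Lipschitz in the maximum norm.

We use standard finite element estimates \cite{BS}, including the $H^1_0$-stability of $P_h$. Since $\sigma<\min\{\beta,\frac12\}$, the space $H^\sigma(\D)$ is the interpolation space of order $\sigma$ between $L^2(\D)$ and $H^1_0(\D)$, and $C^{0,\beta}$ functions are multipliers on it. Finally, on a Lipschitz domain \cite{JK},
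\begin{equation}\label{eq:shift}
\|v\|_{H^{1+\sigma}}\le C\|\Delta v\|\qquad\text{for all }v\in H^1_0(\D)\text{ with }\Delta v\in L^2(\D).
\end{equation}

\subsection{A well-conditioned formulation}

For $\kappa\in W^{1,\infty}(\D)$, of any sign, define $A[\kappa]:V_h\to V_h$ by $(A[\kappa]v,w)=\int_\D\kappa\nabla v\cdot\nabla w$. Let $L:=A[1]$ be the discrete Laplacian, and set $A_j:=A[\kappa_j]$ and $W[\kappa]:=A[\kappa]L^{-1}$.

\begin{lemma}[Comparison with the Laplacian]\label{lem:comparison}
Let $\kappa\in W^{1,\infty}(\D)$ and $\phi\in V_h$, and let $v\in H^1_0(\D)$ solve $-\Delta v=\phi$. Then
\begin{equation}\label{eq:expansion}
\big\|W[\kappa]\phi-P_h(\kappa\phi)+P_h(\nabla\kappa\cdot\nabla v)\big\|\le Ch^\sigma\|\nabla\kappa\|_{L^\infty}\|\phi\| .
\end{equation}
In particular $\|W[\kappa]\|\le C\|\kappa\|_{W^{1,\infty}}$. If $\kappa$ is $K$-regular, then also $\|W[\kappa]^{-1}\|\lesssim1$.
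\end{lemma}

\begin{proof}
We use superapproximation, in the spirit of \cite{NS}. Let $w\in V_h$. On an element $T$, the function $\kappa w-I_h(\kappa w)$ does not change if a constant is subtracted from $\kappa$. Subtracting a value of $\kappa$ on $T$, we see that its gradient is bounded by $C\|\nabla\kappa\|_{L^\infty}\|w\|_{L^\infty(T)}$. An inverse inequality then gives
\begin{equation}\label{eq:super}
\|\nabla(\kappa w-I_h(\kappa w))\|\le C\|\nabla\kappa\|_{L^\infty}\|w\| .
\end{equation}
The function $L^{-1}\phi$ is the Ritz projection of $v$, so $e:=L^{-1}\phi-v$ satisfies $\|\nabla e\|\le Ch^\sigma\|\phi\|$ by \eqref{eq:shift}. Testing the equation for $v$ with $\kappa w$, and using Galerkin orthogonality for $e$, we find
\begin{align*}
\int_\D\kappa\nabla v\cdot\nabla w&=(\kappa\phi-\nabla\kappa\cdot\nabla v,w),\\
\int_\D\kappa\nabla e\cdot\nabla w&=\int_\D\nabla e\cdot\big[\nabla(\kappa w-I_h(\kappa w))-w\nabla\kappa\big].
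\end{align*}
The left-hand sides add up to $(W[\kappa]\phi,w)$, so \eqref{eq:super} yields \eqref{eq:expansion}.

Now let $\kappa$ be $K$-regular and $q,w\in V_h$. Then
\[
(Lq,w)=\big(A[\kappa]q,I_h(\kappa^{-1}w)\big)+\int_\D\kappa\nabla q\cdot\big[\nabla(\kappa^{-1}w-I_h(\kappa^{-1}w))-w\nabla\kappa^{-1}\big].
\]
We have $\|I_h(\kappa^{-1}w)\|\lesssim\|w\|$ and $\|\nabla q\|\lesssim\|A[\kappa]q\|$. Applying \eqref{eq:super} to $\kappa^{-1}$, we obtain $\|Lq\|\lesssim\|A[\kappa]q\|$, which is the last claim.
\end{proof}

Since $W[\kappa]^*=L^{-1}A[\kappa]$, the lemma shows that for every $K$-regular $\kappa$,
\begin{equation}\label{eq:equiv}
\|L^{-1}u\|\lesssim\|A[\kappa]^{-1}u\|\lesssim\|L^{-1}u\|\qquad\forall u\in V_h .
\end{equation}
We now change variables. Put
\[
S:=(I+\sqrt\nu L)^{-1},\qquad B:=LS,\qquad E_j:=A_j^{-1}L=(W[\kappa_j]^*)^{-1},
\]
and write $u=Bz$. Since $\sqrt\nu B=I-S$, the total cost of sample $j$ becomes
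\begin{equation}\label{eq:F}
f_j(u):=\tfrac12\|A_j^{-1}u-y_d\|^2+\tfrac\nu2\|u\|^2=\tfrac12\|E_jSz-y_d\|^2+\tfrac12\|(I-S)z\|^2=:F_j(z).
\end{equation}
Problem \eqref{eq:ocp} is the minimization of $J(z):=\CVaR[(F_j(z))_j]$ over $V_h$.

\begin{lemma}[Conditioning and nondegeneracy]\label{lem:cond}
There is a number $\Lambda=K^C\ge2$ such that the following holds with $G:=3\Lambda^2$.
\begin{itemize}
\item[(i)] The Hessian $\HH_j$ of $F_j$ satisfies $\Lambda^{-1}I\le\HH_j\le\Lambda I$, and $\|\nabla F_j(z)\|\le G$ for $\|z\|\le2\Lambda$.
\item[(ii)] $J$ has a unique minimizer $z^*$, and $\|z^*\|\le\Lambda$.
\item[(iii)] The optimal control $u^*=Bz^*$ satisfies $\|A[\kappa]^{-1}u^*\|\gtrsim1$ for every $K$-regular $\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\HH_j=SE_j^*E_jS+(I-S)^2$. As $0\le S\le I$, the operator $S^2+(I-S)^2$ lies between $\frac12I$ and $I$. The bounds on $\HH_j$ therefore follow from Lemma~\ref{lem:comparison}. Since $F_j\ge0$ and $F_j(0)=\frac12$, we have $\|\nabla F_j(0)\|^2\le2\Lambda F_j(0)=\Lambda$, and (i) follows. The function $J$ is $\Lambda^{-1}$-strongly convex, so $\|z^*\|^2\le2\Lambda J(0)=\Lambda$. This gives (ii).

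For (iii), let $w:=P_hy_d$. Since $V_1\subset V_h$, Assumption~\ref{ass:data} gives
\[
(A_j^{-1}w,y_d)=\max_{0\ne v\in V_h}\frac{(y_d,v)^2}{\int_\D\kappa_j|\nabla v|^2}\ge\frac cK .
\]
Hence $f_j(aw)\le\frac12-ca/K+CK^2a^2$ for all $j$ and $a>0$. Optimizing in $a$, we get $J(z^*)\le\frac12-K^{-C}$. On the other hand, \eqref{eq:equiv} gives $f_j(u^*)\ge\frac12-\|A_j^{-1}u^*\|\ge\frac12-K^C\|L^{-1}u^*\|$ for all $j$. Thus $\|L^{-1}u^*\|\gtrsim1$, and a second use of \eqref{eq:equiv} concludes the proof.
\end{proof}

The condition $0\in\partial J(z^*)$ provides \emph{optimal weights} $\theta^*\in\Theta$, that is, weights with
\begin{equation}\label{eq:saddle}
J(z^*)=\frac1n\sum_j\theta_j^*F_j(z^*),\qquad\sum_j\theta^*_j\nabla F_j(z^*)=0 .
\end{equation}
Let $t^*$ be the $m$-th largest of the numbers $F_j(z^*)$. The quantity that governs the cost of our scheme is
\begin{equation}\label{eq:k}
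k(\eta):=\#\{j:\ |F_j(z^*)-t^*|\le\eta\},\qquad\eta\ge0 .
\end{equation}

\subsection{Comparison of two meshes}

We next show that a coarse mesh predicts all the numbers $F_j(z^*)$. The usual argument relies on a bound for $\|u^*\|$, which degenerates as $\nu\to0$. We replace it by a commutator estimate.

\begin{lemma}[Smoothness of the minimizer]\label{lem:smooth}
Let $h^2\le\rho\le1$ and $\Pi:=(I+\rho L)^{-1}$. Then $\|(I-\Pi)z^*\|\lesssim\rho^{\sigma/2}$.
\end{lemma}

\begin{proof}
We have $I-\Pi=\rho L\Pi$, so that $\|I-\Pi\|\le1$ and $\|(I-\Pi)L^{-1/2}\|\le\rho^{1/2}$. By the $H^1_0$-stability of $P_h$ and interpolation,
\begin{equation}\label{eq:filter}
\|(I-\Pi)P_h\psi\|\le C\rho^{\sigma/2}\|\psi\|_{H^\sigma}\qquad\forall\psi\in H^\sigma(\D).
\end{equation}
Fix $j$, write $W=W[\kappa_j]$, and define $X\phi:=W\phi-P_h(\kappa_j\phi)$. With $v$ as in Lemma~\ref{lem:comparison}, we have
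\[
\|\nabla\kappa_j\cdot\nabla v\|_{H^\sigma}\lesssim\|\phi\|,\qquad\|\nabla v\|\le\|L^{-1/2}\phi\|+Ch^\sigma\|\phi\| .
\]
Since $h^\sigma\le\rho^{\sigma/2}$, the first bound, together with \eqref{eq:expansion} and \eqref{eq:filter}, gives $\|(I-\Pi)X\|\lesssim\rho^{\sigma/2}$. The second bound, together with \eqref{eq:expansion}, gives $\|X(I-\Pi)\|\lesssim\rho^{\sigma/2}$.

Now $WL=A_j=LW^*$, and $\phi\mapsto P_h(\kappa_j\phi)$ is self-adjoint on $V_h$. Therefore
\[
[W,\Pi]:=W\Pi-\Pi W=\rho\,\Pi(LW-WL)\Pi=\rho\,\Pi L(W-W^*)\Pi=(I-\Pi)(X-X^*)\Pi ,
\]
and $\|[W,\Pi]\|\lesssim\rho^{\sigma/2}$. The same bound holds for $[W^{-1},\Pi]=-W^{-1}[W,\Pi]W^{-1}$ and for its adjoint. As $S$ commutes with $\Pi$, it also holds for $[\HH_j,\Pi]$ and $[SE_j^*,\Pi]$.

By \eqref{eq:saddle}, $\HH z^*=\mathcal TP_hy_d$ with the convex combinations $\HH:=\frac1n\sum_j\theta^*_j\HH_j$ and $\mathcal T:=\frac1n\sum_j\theta^*_jSE_j^*$. Hence
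\[
\HH(I-\Pi)z^*=\mathcal T(I-\Pi)P_hy_d+[\mathcal T,\Pi]P_hy_d-[\HH,\Pi]z^* .
\]
Each term on the right has norm $\lesssim\rho^{\sigma/2}$, and $\HH\ge\Lambda^{-1}I$.
\end{proof}

In the next lemma a subscript indicates the mesh.

\begin{lemma}[Coarse prediction of the optimal costs]\label{lem:twomesh}
For any two meshes $h\le H$ of the hierarchy,
\[
\max_j|f_{j,h}(u_h^*)-f_{j,H}(u_H^*)|\lesssim H^{\sigma^2/8}.
\]
\end{lemma}

\begin{proof}
For $u\in L^2(\D)$, the exact state $y$ of sample $j$ solves $-\Delta y=\kappa_j^{-1}(u+\nabla\kappa_j\cdot\nabla y)$. Thus $\|y\|_{H^{1+\sigma}}\lesssim\|u\|$ by \eqref{eq:shift}, and C\'ea's lemma gives
\begin{equation}\label{eq:fe}
\|A_{j,h}^{-1}P_hu-A_{j,H}^{-1}P_Hu\|\lesssim H^\sigma\|u\| .
\end{equation}
Let $\rho:=H^{\sigma/2}\ge H^2$ and $\eps:=\rho^{\sigma/2}=H^{\sigma^2/4}$. On each of the two meshes define $\tilde u:=B\Pi z^*$. Then $\|\tilde u\|\le\|L\Pi z^*\|\le\Lambda/\rho$. On its own mesh, $\tilde u$ has states of norm $\lesssim1$, and $|f_j(\tilde u)-f_j(u^*)|\lesssim\eps$ by Lemmas~\ref{lem:cond} and~\ref{lem:smooth}.

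For $u=\tilde u_h$ and $u=\tilde u_H$, the right-hand side of \eqref{eq:fe} is $\lesssim H^{\sigma/2}\le\eps$. Since $P_H$ does not increase the penalty term, we obtain for all $j$
\begin{equation}\label{eq:transfer}
|f_{j,h}(\tilde u_H)-f_{j,H}(u^*_H)|\lesssim\eps,\qquad f_{j,H}(P_H\tilde u_h)\le f_{j,h}(u_h^*)+K^C\eps .
\end{equation}
Taking CVaR and using the optimality of $u_H^*$, we find
\begin{align*}
\CVaR[f_{j,h}(\tilde u_H)]&\le\CVaR[f_{j,H}(u^*_H)]+K^C\eps\\
&\le\CVaR[f_{j,H}(P_H\tilde u_h)]+K^C\eps\le J_h(z^*_h)+2K^C\eps .
\end{align*}
Strong convexity of $J_h$ gives $\|B_h^{-1}\tilde u_H-z_h^*\|\lesssim\eps^{1/2}$. By Lemma~\ref{lem:cond}, $|f_{j,h}(\tilde u_H)-f_{j,h}(u_h^*)|\lesssim\eps^{1/2}$. Together with the first bound in \eqref{eq:transfer}, this proves the claim.
\end{proof}

\section{Multilevel aggregation scheme}\label{sec:scheme}

The coarsening in the probability space is based on one operation. Given an index set $\I$, numbers $(a_j)_{j\in\I}$ and $\eta>0$, let $t$ be the $m$-th largest of the $a_j$, and define
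\[
\textsc{Split}(a,\eta):=(\UU,\BB),\qquad\UU:=\{j\in\I:a_j>t+2\eta\},\qquad\BB:=\{j\in\I:|a_j-t|\le2\eta\}.
\]
Let $\Theta(\UU,\BB)$ be the set of all $\theta\in\Theta$ that equal one on $\UU$ and vanish outside $\UU\cup\BB$. We call an index set \emph{admissible} if it contains every $j$ with $F_j(z^*)\ge t^*$.

\begin{lemma}[Aggregation is exact]\label{lem:split}
Let $\I$ be admissible, let $|a_j-F_j(z^*)|\le\eta$ for all $j\in\I$, and let $(\UU,\BB)=\textsc{Split}(a,\eta)$. Then $\UU\cup\BB$ is admissible, $|\UU|<n$ and $|\BB|\le k(4\eta)$. Moreover, $z^*$ minimizes
\[
J'(z):=\max_{\theta\in\Theta(\UU,\BB)}\frac1n\sum_j\theta_jF_j(z).
\]
\end{lemma}

\begin{proof}
Since $\I$ is admissible, $t^*$ is the $m$-th largest of $(F_j(z^*))_{j\in\I}$. Hence $|t-t^*|\le\eta$. It follows that $F_j(z^*)>t^*$ on $\UU$, that $F_j(z^*)<t^*$ outside $\UU\cup\BB$, and that $|F_j(z^*)-t^*|\le4\eta$ on $\BB$. Also $|\UU|\le m-1<n$. In particular $\theta^*\in\Theta(\UU,\BB)$. By \eqref{eq:saddle}, $J'(z)\ge\frac1n\sum_j\theta_j^*F_j(z)\ge J(z^*)\ge J'(z^*)$ for all $z$.
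\end{proof}

At an iterate $z$, we compute approximations $a_j\approx F_j(z)$ and $q_j\approx\nabla F_j(z)$ by one state solve and one adjoint solve per sample. The correction is an approximate minimizer of the model
\begin{equation}\label{eq:model}
M(v):=\max_{\theta\in\Theta(\UU,\BB)}\frac1n\sum_j\theta_j\big(a_j+(q_j,v)\big)+\frac\Lambda2\|v\|^2 .
\end{equation}
Up to an additive constant, the samples in $\UU$ enter \eqref{eq:model} only through the single vector $\sum_{j\in\UU}q_j$. The whole procedure is Algorithm~\ref{alg}. Its parameter $\Gamma$ sets the accuracy of the coarse stage.

\begin{algorithm}[t]
\caption{Multilevel aggregation scheme for \eqref{eq:ocp}}\label{alg}
\begin{algorithmic}[1]
\Require $K\ge2$, $\Gamma\ge1$ and a tolerance $\delta$.
\State Let $H\ge h$ be the coarsest mesh for which the bound of Lemma~\ref{lem:twomesh} is at most $1/(8\Gamma)$. If there is none, set $H=h$.
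\State Compute $a_j$ with $|a_j-f_{j,H}(u^*_H)|\le1/(8\Gamma)$ for $j=1,\dots,N$. \Comment{coarse mesh}
\State $(\UU,\BB)\gets\textsc{Split}(a,1/(4\Gamma))$ and $\I\gets\UU\cup\BB$. \Comment{discard samples}
\State $z\gets0$ and $r\gets\Lambda$.
\While{$r>ch^2\delta$}
\State For $j\in\I$, compute $a_j\approx F_j(z)$ and $q_j\approx\nabla F_j(z)$ with errors at most $r^2/(256G\Lambda^3)$.
\State $(\UU,\BB)\gets\textsc{Split}(a,2Gr)$. \Comment{aggregate samples}
\State Compute $v$ within distance $r/(8\Lambda^2)$ of the minimizer of \eqref{eq:model}.
\State $z\gets z+v$ and $r\gets\big(1-\frac1{4\Lambda^2}\big)r$.
\EndWhile
\State \Return $Bz$, evaluated with error at most $\delta/2$.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence and complexity analysis}

We count operations in real arithmetic. The entries of the mass matrices, stiffness matrices and load vectors on the meshes of the hierarchy are available at unit cost. If the coarse matrices must instead be formed from the fine ones, a single setup cost of $O(NN_h)$ has to be added.

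\begin{lemma}[Linear convergence]\label{lem:conv}
Throughout Algorithm~\ref{alg}, the set $\I$ is admissible and $\|z-z^*\|\le r$.
\end{lemma}

\begin{proof}
The numbers computed in line 2 are within $1/(4\Gamma)$ of $F_j(z^*)$, so $\I$ is admissible by Lemma~\ref{lem:split}. The bound on $z$ holds initially by Lemma~\ref{lem:cond}. Assume that it holds at the start of an iteration, and let $\eps:=r^2/(256G\Lambda^3)$. Then $\|z\|\le2\Lambda$, $\|q_j\|\le2G$, and $|a_j-F_j(z^*)|\le\eps+Gr\le2Gr$. By Lemma~\ref{lem:split}, $z^*$ minimizes the function $J'$ associated with line 7.

Let $M_0$ be the model \eqref{eq:model} built from exact values and gradients, and let $v_0$ be its minimizer. Lemma~\ref{lem:cond} gives
\[
J'(z+v)\le M_0(v)\le J'(z+v)+\tfrac12(\Lambda-\Lambda^{-1})\|v\|^2 .
\]
Put $v^*:=z^*-z$. As $M_0$ is $\Lambda$-strongly convex,
\[
J'(z^*)\le M_0(v_0)\le M_0(v^*)-\tfrac\Lambda2\|v_0-v^*\|^2\le J'(z^*)+\tfrac12(\Lambda-\Lambda^{-1})r^2-\tfrac\Lambda2\|v_0-v^*\|^2 .
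\]
Thus $\|v_0-v^*\|\le(1-\frac1{2\Lambda^2})r$.

Let $\bar v$ minimize $M$. Both $-\Lambda v_0$ and $-\Lambda\bar v$ are convex combinations of vectors of norm at most $2G$, so $\|v_0\|,\|\bar v\|\le G$. On this ball $|M-M_0|\le2G\eps$. Strong convexity of both models gives $\Lambda\|\bar v-v_0\|^2\le4G\eps$, that is, $\|\bar v-v_0\|\le r/(8\Lambda^2)$. Adding the error of line 8, we get $\|z+v-z^*\|\le(1-\frac1{4\Lambda^2})r$.
\end{proof}

For small bands we use the cutting plane method of Jiang, Lee, Song and Wong \cite[Theorems 1.2 and C.1]{JLSW}, in the following form. Let a convex function on $\R^p$ have a minimizer in a given ball, and let its value and a subgradient cost $T$ operations. Then, for $0<\alpha<\frac12$, a randomized algorithm with $O((pT+p^3)\log(p/\alpha))$ operations finds, with probability at least $\frac12$, a point whose value exceeds the minimum by at most $\alpha$ times the oscillation of the function on the ball. For bounded $p$, the ellipsoid method already gives this.

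\begin{lemma}[Cost of the aggregated problem]\label{lem:sub}
Consider line 8 of Algorithm~\ref{alg}, let $k=|\BB|$, and suppose that $\sum_{j\in\UU}q_j$ has been formed. The line can be carried out in either of the following ways:
\begin{itemize}
\item[(a)] deterministically, in $\lesssim\big(k+\frac{k^2}{nr}\big)N_h\log(2k)$ operations;
\item[(b)] if $r\le1$, with failure probability at most $\gamma\le\frac12$, in $\lesssim k^2N_h\log^3\big(k/(r\gamma)\big)$ operations.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For fixed $\theta$, the expression in \eqref{eq:model} is minimized at $v(\theta):=-\frac1{\Lambda n}\sum_j\theta_jq_j$, with value
\[
\Phi(\theta):=\frac1n\sum_j\theta_ja_j-\frac\Lambda2\|v(\theta)\|^2 .
\]
By the minimax theorem $\max\Phi=M(\bar v)$, where $\bar v$ minimizes $M$. By strong convexity in $v$,
\[
\tfrac\Lambda2\|v(\theta)-\bar v\|^2\le\max\Phi-\Phi(\theta).
\]
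In the $k$ free weights, $\Phi$ is concave and its gradient has Lipschitz constant at most $4G^2k/(\Lambda n^2)$. The feasible set has diameter at most $\sqrt k$. After $i$ steps of the accelerated projected gradient method \cite[Theorem 4.4]{BT}, we therefore have $\max\Phi-\Phi(\theta)\le8G^2k^2/(\Lambda n^2i^2)$, and so $\|v(\theta)-\bar v\|\le4Gk/(\Lambda ni)$. It suffices to take $i=\lceil32G\Lambda k/(nr)\rceil$. Each step costs $O(kN_h)$ operations for the gradient and $O(k\log(2k))$ for the projection, which is computed by sorting.

(b) The minimizer lies in the span of $\sum_{j\in\UU}q_j$ and $(q_j)_{j\in\BB}$, which has dimension $p\le\min\{k+1,N_h\}$. An orthonormal basis, and the coordinates of these vectors in it, cost $O(k^2N_h)$ operations. In these coordinates, a value and a subgradient of $M$ cost $O(kp\log(2k))$. The oscillation of $M$ on the ball of radius $G$ is $\lesssim1$. By strong convexity it is enough to run the cutting plane method with $\alpha=K^{-C}r^2$. We repeat it $\lceil\log_2(1/\gamma)\rceil$ times and keep the best point. Since $kp^2+p^3\le Ck^2N_h$, the claim follows.
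\end{proof}

From now on, line 8 uses method (a) if $r\ge1/n$, and method (b) otherwise.

\begin{theorem}[Complexity for a given set of samples]\label{thm:det}
Let Assumption~\ref{ass:data} hold, let the samples be $K$-regular, and let $\delta,\gamma\in(0,\frac12]$. With probability at least $1-\gamma$ over its internal randomization, Algorithm~\ref{alg} returns a control $u$ with $\|u-u^*\|\le\delta$. If moreover
\begin{equation}\label{eq:crowding}
k(\eta)\le\Gamma\,n\sqrt{\eta+1/n}\qquad\text{for all }0\le\eta\le1/\Gamma,
\end{equation}
then on the same event it uses at most $(K\Gamma)^C(nN_h+N)\log^C\big(NN_h/(\delta\gamma)\big)$ operations.
\end{theorem}

\begin{proof}
The loop is executed $\lesssim\log(N_h/\delta)$ times. We divide the failure probability $\gamma$ equally among these iterations, and assume that none of them fails. Since $\|B\|\le Ch^{-2}$, the error bound follows from Lemma~\ref{lem:conv} if the constant in line 5 is small enough.

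\emph{Coarse stage.} By the choice of $H$, we have $N_H\le(K\Gamma)^C$. With direct solvers, all costs and gradients on this mesh, and hence a subgradient of $J_H$, take $(K\Gamma)^CN\log(2N)$ operations. On the ball of radius $\Lambda$, the projected subgradient method reaches an objective error $CG\Lambda/\sqrt i$ in $i$ steps \cite[Section 3.2]{Nesterov}. By strong convexity and Lemma~\ref{lem:cond}, $(K\Gamma)^C$ steps give the accuracy required in line 2. By Lemma~\ref{lem:split} and \eqref{eq:crowding},
\[
|\I|\le n+k(1/\Gamma)\le3\Gamma n .
\]

\emph{State and adjoint solves.} By \eqref{eq:F}, the evaluation of $F_j(z)$, $\nabla F_j(z)$ and $Bz$ requires a fixed number of sparse products and of solves. The solves involve the mass matrix and the matrices of $A_j$ and $I+\sqrt\nu L$. The mass matrix is well conditioned. For $L$ and $I+\sqrt\nu L$ there are multilevel preconditioners of linear cost that are uniform in $h$ and $\nu$ \cite{BPV}, and $K^{-1}L\le A_j\le KL$. Intermediate errors are amplified by at most a fixed power of $K/h$. With preconditioned conjugate gradients, line 6 therefore costs $\lesssim\Gamma nN_h\log(N_h/\delta)$ operations.

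\emph{Aggregated problems.} Let $k=|\BB|$ in line 7. If $8Gr\le1/\Gamma$, then $k\le k(8Gr)\le\Gamma n\sqrt{8Gr+1/n}$. Otherwise $k\le|\I|\le3\Gamma n\sqrt{8G\Gamma r}$. In both cases
\[
k^2\le(K\Gamma)^Cn^2(r+1/n).
\]
For $r\ge1/n$ this gives $k+k^2/(nr)\le(K\Gamma)^Cn$. For $r<1/n$ it gives $k^2\le(K\Gamma)^Cn$. By Lemma~\ref{lem:sub}, line 8 costs $(K\Gamma)^CnN_h$ operations in either case, up to logarithmic factors. Summing over the iterations concludes the proof.
\end{proof}

\begin{remark}[Smoothing and coarsening in the probability space]
The fine stage behaves like a multigrid hierarchy in the samples. Up to powers of $K\Gamma$, an iterate with error $r$ leaves at most $n\sqrt r$ undecided samples, and $r^{-1/2}$ gradient steps are applied to their weights. Halving the number of samples thus doubles the number of smoothing steps, and every level has the same cost. The coarsest level has $\sqrt n$ samples, which is the size at which dense linear algebra costs as much as one sweep over the tail. The square root in \eqref{eq:crowding} is exactly what both balances require.
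\end{remark}

\section{Monte Carlo samples near the Value at Risk}\label{sec:mc}

We now verify \eqref{eq:crowding} under Assumption~\ref{ass:field}, for $1\le n\le N-1$. The idea is to remove one sample, so that the control becomes independent of it. We then compare the probability that this sample falls near the Value at Risk with the probability that it falls clearly above. The latter probabilities have a sum of order $n$, up to a power of $K$, because the weights add up to $n$.

Let $\hat z_j$ be the minimizer of the problem in which sample $j$ is deleted and $n$ is unchanged. Lemma~\ref{lem:cond} applies to this problem as well.

\begin{lemma}[Deleting one sample]\label{lem:loo}
If all samples are $K$-regular, then $\|z^*-\hat z_j\|\le2\Lambda G\,\theta_j^*/n$ for every $j$.
\end{lemma}

\begin{proof}
Let $\hat\Theta:=\{\theta\in\Theta:\theta_j=0\}$, and let $\hat\theta\in\hat\Theta$ be optimal weights for $\hat z_j$. Put $d_i:=F_i(\hat z_j)-F_i(z^*)$. The functions $\sum_i\theta^*_iF_i$ and $\sum_i\hat\theta_iF_i$ are $(n/\Lambda)$-strongly convex, with minimizers $z^*$ and $\hat z_j$. Hence
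\[
\frac n\Lambda\|z^*-\hat z_j\|^2\le\sum_i(\theta_i^*-\hat\theta_i)d_i .
\]
Define $\theta'\in\hat\Theta$ by removing the weight $\theta^*_j$ from index $j$ and using it to fill the other weights up to one, in order of decreasing $F_i(z^*)$. This is possible because $n\le N-1$, and $\sum_i|\theta^*_i-\theta_i'|=2\theta_j^*$. By the criterion stated after \eqref{eq:cvar}, $\theta'$ maximizes $\sum_i\theta_iF_i(z^*)$ over $\hat\Theta$. Since $\hat\theta$ maximizes $\sum_i\theta_iF_i(\hat z_j)$ over $\hat\Theta$, we have $\sum_i(\theta_i'-\hat\theta_i)d_i\le0$. Therefore
\[
\frac n\Lambda\|z^*-\hat z_j\|^2\le\sum_i(\theta_i^*-\theta_i')d_i\le2\theta_j^*\,G\,\|z^*-\hat z_j\| .\qedhere
\]
\end{proof}

Multiplying the coefficient by a constant divides the state by the same constant, so the cost is a quadratic polynomial in the reciprocal of this constant. The field need not contain an independent constant mode, but it contains an almost constant one. Put $s_0:=c_g(0)^{1/2}$.

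\begin{lemma}[An almost constant mode]\label{lem:mode}
For every $\eps\in(0,1]$ one can write $g=\tilde g+\xi b$ on $\overline\D$, where $b$ is deterministic, $\|b-1\|_{C^{1,\beta}}\le\eps$, and $\xi\sim\mathcal N(0,s^2)$ is independent of $\tilde g$, with $c\eps^d\le s\le s_0$.
\end{lemma}

\begin{proof}
For $a\in(0,1]$ let $\varphi(x):=\exp(-\sqrt{1+a^2|x|^2})$. Define
\[
Y:=\int_{\R^d}\varphi g\,dx,\qquad\psi(x):=\E[Yg(x)]=(c_g*\varphi)(x).
\]
We have $|\nabla\varphi|+|\nabla^2\varphi|\le Ca\varphi$. Since $c_g\ge0$, the same inequality holds for $\psi$. Moreover $\psi(0)\ge c>0$ uniformly in $a$, because $c_g$ is continuous and $c_g(0)>0$. Thus $b:=\psi/\psi(0)$ satisfies $\|b-1\|_{C^2}\le Ca$ on a fixed ball that contains $0$ and $\D$. We take $a=c\eps$.

Put $\xi:=\psi(0)Y/\E[Y^2]$. Then $g(x)-\xi b(x)$ is uncorrelated with $Y$ for every $x$, so $\tilde g:=g-\xi b$ is independent of $\xi$. Finally $s=\psi(0)/\E[Y^2]^{1/2}$. The Cauchy--Schwarz inequality gives $s\le s_0$, and $\E[Y^2]^{1/2}\le s_0\|\varphi\|_{L^1}\le Ca^{-d}$ gives the lower bound.
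\end{proof}

The next lemma bounds the probability of a band relative to that of the tail above it. This relative form is what makes the final result uniform in $\lambda$.

\begin{lemma}[Band versus tail]\label{lem:oned}
Let $\xi\sim\mathcal N(0,s^2)$ and $R\ge\max\{2,s\}$. Let $\phi\in C^2([-3sR,3sR])$ satisfy $\phi''+\phi'\ge\mu>0$, and put $\eta_0:=e^{-6}\mu s^2/(32R^2)$. Then, for all $a\in\R$ and $0\le\eta\le2\eta_0$,
\[
\PP\big(|\xi|\le sR,\ |\phi(\xi)-a|\le\eta\big)\le C\sqrt{\eta/\eta_0}\ \PP\big(|\xi|\le3sR,\ \phi(\xi)>a+\eta_0\big),
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $\ell:=s/R\le1$ and $Q_i:=[i\ell,(i+1)\ell)$ for $i\in\mathbb Z$. Suppose that $Q_i$ contains a point $x_0$ with $|x_0|\le sR$ and $|\phi(x_0)-a|\le\eta$. The five intervals $Q_{i-2},\dots,Q_{i+2}$ lie within distance $3\ell$ of $x_0$, and hence in $[-3sR,3sR]$. On their union the density of $\xi$ varies by a factor of at most $e^{15}$. In the variable $\tau=e^{x_0-x}\in[e^{-3},e^3]$, we have there
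\[
\frac{d^2\phi}{d\tau^2}=\frac{\phi''+\phi'}{\tau^2}\ge\mu':=e^{-6}\mu .
\]
On each of its at most two intervals of monotonicity, such a function stays in $[a-\eta,a+\eta]$ for a $\tau$-length of at most $2\sqrt{\eta/\mu'}$. Hence the set $\{x\in Q_i:|\phi(x)-a|\le\eta\}$ has measure at most $C\sqrt{\eta/\mu}\le C\ell\sqrt{\eta/\eta_0}$.

On at least one side of $\tau=1$ we have $\phi\ge\phi(x_0)+\frac{\mu'}2(\tau-1)^2$. On $Q_{i\pm2}$ we have $|\tau-1|\ge1-e^{-\ell}\ge\ell/2$. So for some $i'\in\{i-2,i+2\}$,
\[
\phi\ge a-2\eta_0+\mu'\ell^2/8=a+2\eta_0\qquad\text{on }Q_{i'} .
\]
By the comparison of the densities, $\PP(\xi\in Q_i,\,|\phi(\xi)-a|\le\eta)\le C\sqrt{\eta/\eta_0}\,\PP(\xi\in Q_{i'})$. Each $i'$ arises from at most two indices $i$, so summing over $i$ gives the claim.
\end{proof}

\begin{theorem}[Number of samples near the Value at Risk]\label{thm:band}
Let Assumptions~\ref{ass:data} and~\ref{ass:field} hold, and let $1\le n\le N-1$. There is a constant $C_0\ge3$ such that the following holds with $K:=\exp(C_0\sqrt{\log N})$. There are an event $\GG$, with $\PP(\GG)\ge1-N^{-3}$, on which all samples are $K$-regular, and a number $\eta_0\in[K^{-C},1]$, such that
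\[
\E\big[\one_\GG\,k(\eta)\big]\le K^C\,n\sqrt{\eta+1/n}\qquad\text{for all }0\le\eta\le\eta_0 .
\]
The constants are independent of $h$, $\nu$, $n$ and $N$, and $\GG$ is invariant under permutations of the samples.
\end{theorem}

\begin{proof}
\emph{Step 1: the event $\GG$.} By Fernique's theorem \cite{Bogachev}, we can fix $C_1\ge3$ such that, for all $N\ge2$, the number $R:=C_1\sqrt{\log N}$ satisfies $R\ge\max\{2,s_0\}$ and
\[
\PP(\|g\|_{C^{1,\beta}}>R)+\PP(|\mathcal N(0,1)|>R)\le N^{-4}.
\]
Put $K:=\exp((1+8s_0)R)$. Decompose $g_j=\tilde g_j+\xi_jb$ by Lemma~\ref{lem:mode}, with a value of $\eps$ to be chosen in Step 2. Note that $K$ does not depend on $\eps$. Define
\[
\GG_j:=\{\|g_j\|_{C^{1,\beta}}\le R,\ |\xi_j|\le sR\},\qquad\GG:=\bigcap_j\GG_j,\qquad
\mathcal E_j:=\{\|\tilde g_j\|_{C^{1,\beta}}\le(1+2s_0)R\}\cap\bigcap_{i\ne j}\GG_i .
\]
Then $\PP(\GG)\ge1-N^{-3}$ and $\GG\subset\mathcal E_j\cap\{|\xi_j|\le sR\}$. On $\mathcal E_j$, the coefficients $\exp(\tilde g_j+xb)$ and $\exp(\tilde g_j+x(b-1))$ are $K$-regular for all $|x|\le3sR$. Let $\mathcal F_j$ be the $\sigma$-algebra generated by $\tilde g_j$ and by the pairs $(\tilde g_i,\xi_i)$, $i\ne j$. Both $\mathcal E_j$ and $\hat z_j$ are $\mathcal F_j$-measurable, while $\xi_j$ is independent of $\mathcal F_j$.

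\emph{Step 2: convexity along the mode.} We work on $\mathcal E_j$, with $|x|\le3sR$. Let $\hat u:=B\hat z_j$, and let $y(x)$ be its state for the coefficient $\exp(\tilde g_j+xb)$. Put
\[
\phi_j(x):=\tfrac12\|y(x)-y_d\|^2+\tfrac\nu2\|\hat u\|^2,\qquad\text{so that}\qquad\phi_j(\xi_j)=F_j(\hat z_j).
\]
We have $y(x)=e^{-x}w(x)$, where $w=A^{-1}\hat u$, $A=A[\tilde\kappa]$ and $\tilde\kappa=\exp(\tilde g_j+x(b-1))$. The derivatives of $A$ with respect to $x$ are $A'=A[(b-1)\tilde\kappa]$ and $A''=A[(b-1)^2\tilde\kappa]$. Writing $A^{-1}A'=(A^{-1}L)(L^{-1}A')$, and similarly for $A''$, we get from Lemma~\ref{lem:comparison}
\[
\alpha:=\max\{\|A^{-1}A'\|,\|A^{-1}A''\|\}\lesssim\eps .
\]
Now $w'=-A^{-1}A'w$ and $w''=2(A^{-1}A')^2w-A^{-1}A''w$. If $\alpha\le1$, this gives $\|w'\|\le\alpha\|w\|$ and $\|w''\|\le3\alpha\|w\|$. Since $y'=e^{-x}(w'-w)$ and $y''+y'=e^{-x}(w''-w')$,
\[
\phi_j''+\phi_j'=\|y'\|^2+(y-y_d,y''+y')\ge(1-\alpha)^2\|y\|^2-4\alpha\|y\|(\|y\|+1).
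\]
Lemma~\ref{lem:cond}(iii), applied to the problem without sample $j$, gives $\|y\|\ge\omega$ with a deterministic $\omega=K^{-C}\le1$ that does not depend on $\eps$. We fix $\eps=K^{-C}$ so small that $\alpha\le\omega/32$. Then $\phi_j''+\phi_j'\ge\mu:=\omega^2/2$. Let $\eta_0$ be given by Lemma~\ref{lem:oned}. Since $s\ge c\eps^d$, we have $K^{-C}\le\eta_0\le1$.

\emph{Step 3: comparison with the full problem.} Let $t_j^-\le t_j^+$ be the $m$-th and $(m-1)$-th largest of the numbers $F_i(z^*)$, $i\ne j$. Define $\hat t_j^{\,\pm}$ in the same way from $F_i(\hat z_j)$, $i\ne j$; these are $\mathcal F_j$-measurable. If $m=1$, we set $t_j^+=\hat t_j^{\,+}=\infty$ and omit the terms with a plus sign in the estimates below. Put $e_j:=2G\|z^*-\hat z_j\|$. Whenever all samples are $K$-regular, Lemmas~\ref{lem:cond} and~\ref{lem:loo} give
\begin{equation}\label{eq:ej}
\big|(F_j(z^*)-t_j^\pm)-(\phi_j(\xi_j)-\hat t_j^{\,\pm})\big|\le e_j,\qquad e_j\le\frac{4\Lambda G^2}n,\qquad\#\{j:e_j\ge\eta_0\}\le\frac{4\Lambda G^2}{\eta_0}.
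\end{equation}
The last bound holds because $\sum_j\theta_j^*=n$.

\emph{Step 4: the tail.} Consider the events
\[
\mathcal A_j:=\mathcal E_j\cap\{|\xi_j|\le3sR,\ \phi_j(\xi_j)>\hat t_j^{\,-}+\eta_0\}.
\]
On $\mathcal A_j$ all samples are $K$-regular. By \eqref{eq:ej}, either $e_j\ge\eta_0$ or $F_j(z^*)>t_j^-$. In the second case at most $m-1$ other samples have a cost of at least $F_j(z^*)$, and this can happen for at most $m$ indices $j$. Thus at most $m+4\Lambda G^2/\eta_0$ of the events $\mathcal A_j$ occur simultaneously, and
\begin{equation}\label{eq:tail}
\sum_j\PP(\mathcal A_j)\le m+4\Lambda G^2/\eta_0\lesssim n .
\end{equation}

\emph{Step 5: the band.} If $F_j(z^*)\le t_j^-$, then $t^*=t_j^-$. If $F_j(z^*)\ge t_j^+$, then $t^*=t_j^+$. In the remaining case $j$ is the only sample with cost $t^*$, which happens for at most one $j$. Let $0\le\eta\le\eta_0$ and $\eta':=\eta+\min\{4\Lambda G^2/n,\eta_0\}\le2\eta_0$. By \eqref{eq:ej}, on $\GG$,
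\[
k(\eta)\le1+\frac{4\Lambda G^2}{\eta_0}+\sum_j\sum_\pm\one\big\{|\phi_j(\xi_j)-\hat t_j^{\,\pm}|\le\eta'\big\}.
\]
We apply Lemma~\ref{lem:oned} conditionally on $\mathcal F_j$, with $a=\hat t_j^{\,\pm}\ge\hat t_j^{\,-}$. This gives
\[
\PP\big(\GG\cap\{|\phi_j(\xi_j)-\hat t_j^{\,\pm}|\le\eta'\}\big)\le C\sqrt{\eta'/\eta_0}\ \PP(\mathcal A_j).
\]
With \eqref{eq:tail}, we obtain $\E[\one_\GG k(\eta)]\lesssim1+n\sqrt{\eta'}$. Since $\eta'\lesssim\eta+1/n$ and $n\ge1$, the claim follows.
\end{proof}

\begin{theorem}[Complexity for log-normal Monte Carlo samples]\label{thm:main}
Let Assumptions~\ref{ass:data} and~\ref{ass:field} hold. Let $N\ge2$, $\lambda\in[1/N,1-1/N]$ and $\delta\in(0,\frac12]$. There are parameters $K,\Gamma\le\exp(C\sqrt{\log N})$ for which, with probability at least $1-e^{-\sqrt{\log N}}$, Algorithm~\ref{alg} returns a control $u$ with $\|u-u^*\|\le\delta$ after at most
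\[
e^{C\sqrt{\log N}}\,\big((1-\lambda)NN_h+N\big)\,\log^C(N_h/\delta)
\]
operations, matrix entries being available at unit cost. The constant $C$ is independent of $h$, $\nu$, $\lambda$, $N$ and $\delta$.
\end{theorem}

\begin{proof}
Take $K$, $\GG$ and $\eta_0$ from Theorem~\ref{thm:band}, and let $\eta_i:=2^{-i}\eta_0$ for $0\le i\le\lceil\log_2N\rceil$. The smallest of these numbers is at most $1/n$. Since $k$ is nondecreasing,
\[
Z:=\sup_{0\le\eta\le\eta_0}\frac{k(\eta)}{n\sqrt{\eta+1/n}}\le\sqrt2\sum_i\frac{k(\eta_i)}{n\sqrt{\eta_i+1/n}} .
\]
As $\log N\lesssim1$, Theorem~\ref{thm:band} gives $\E[\one_\GG Z]\lesssim1$. By Markov's inequality, there is $\Gamma=K^C\ge1/\eta_0$ with $\PP(\GG\cap\{Z>\Gamma\})\le1/K$. On $\GG\cap\{Z\le\Gamma\}$, all samples are $K$-regular and \eqref{eq:crowding} holds. We apply Theorem~\ref{thm:det} with $\gamma=1/K$. The total probability of failure is at most $N^{-3}+2/K\le e^{-\sqrt{\log N}}$, and the powers of $K$, $\Gamma$ and $\log N$ are bounded by $e^{C\sqrt{\log N}}$.
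\end{proof}

Theorem~\ref{thm:band} also has a statistical consequence. The argument is the exchangeability argument of scenario optimization \cite{CC}.

\begin{corollary}[Out-of-sample exceedance]\label{cor:calibration}
Under the assumptions of Theorem~\ref{thm:main}, let $F_0$ be the cost of an additional independent sample. Then, with the probability taken over all $N+1$ samples,
\[
\PP\big(F_0(z^*)>t^*\big)\le1-\lambda+e^{C\sqrt{\log N}}\sqrt{\frac{1-\lambda}N}.
\]
\end{corollary}

\begin{proof}
Consider the problem with all $N+1$ samples and the same $n$. Let $\bar z$ be its minimizer, $\bar t$ its Value at Risk and $\bar\theta$ optimal weights, and let $\GG$ and $k$ refer to this problem. On $\GG$, the inequality $F_0(z^*)>t^*$ implies $F_0(\bar z)\ge\bar t$. Indeed, this is clear if $\bar\theta_0>0$. If $\bar\theta_0=0$, then $\bar z=z^*$ by Lemma~\ref{lem:loo}, and at most $m-1$ samples have a larger cost than sample $0$.

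At most $n+k(0)$ samples satisfy $F_j(\bar z)\ge\bar t$. By exchangeability, the probability in question is at most $(n+\E[\one_\GG k(0)])/(N+1)+(N+1)^{-3}$. Theorem~\ref{thm:band} with $\eta=0$ concludes the proof.
\end{proof}

For the worst-case problem, the corollary gives an exceedance probability of $N^{-1+o(1)}$ on every mesh. The classical a priori bound \cite{CC} is $(N_h+1)/(N+1)$. Earlier dimension-free bounds depend on the observed number of active samples \cite{CG} or require a margin \cite{Lauer}.

\begin{remark}[Bounded coefficients]
The factor $e^{C\sqrt{\log N}}$ reflects the growth of the largest of $N$ log-normal samples. Suppose instead that the samples are independent copies of $e^\xi\tilde\kappa$, where $\tilde\kappa$ is almost surely $K$-regular for a fixed $K$, and $\xi$ is independent of $\tilde\kappa$ and has a bounded density with bounded support. Step 2 then holds with $b=1$. The measure estimate in the proof of Lemma~\ref{lem:oned} gives $\PP(|\phi_j(\xi_j)-a|\le\eta\mid\mathcal F_j)\le C\sqrt\eta$. Using $e_j\le C/n$ in Step 5, we get $\E[k(\eta)]\le CN\sqrt{\eta+1/n}$. Hence \eqref{eq:crowding} holds with probability at least $1-\gamma$ for $\Gamma=C\log N/(\gamma(1-\lambda))$. For fixed $\lambda$ and $\gamma$, the cost is then $O(NN_h\log^C(NN_h/\delta))$, uniformly in $\nu$.
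\end{remark}

\section{The same problem with arbitrary samples}\label{sec:hard}

The randomness of the samples entered only through \eqref{eq:crowding}. We now show what it would mean to dispense with it. The construction uses smooth coefficients close to one in a single space dimension.

\begin{proposition}[Reduction from the minimum norm point problem]\label{prop:hard}
Let $\D=(0,1)$ with uniform dyadic meshes, let $\nu=0$, and let $y_d$ be the normalized hat function with its peak at $\frac12$. Let $x_1,\dots,x_{N_0}$ be unit vectors in $\R^{N_h-1}$, and let $\bar x$ be the point of minimum norm in their convex hull. Let $n$ be odd, $N:=N_0+n-1$ and $\delta\in(0,1)$. In $O(NN_h)$ operations one can construct the stiffness matrices of $N$ coefficients that are $2$-regular and have the following property. From any $u\in V_h$ with $\|u-u^*\|\le ch^4(\delta/n)^3$, one can compute $\bar x$ to accuracy $\delta$ in $O(N_h)$ operations.
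\end{proposition}

\begin{proof}
The bidiagonal Cholesky factor of the mass matrix identifies $\R^{N_h}$ isometrically with $V_h$, at linear cost. Using the unused coordinate, choose a vector $x_0$ of norm $3$ that is orthogonal to $x_1,\dots,x_{N_0}$. For $j>N_0$, let half of the vectors $x_j$ equal $x_0$ and the other half $-x_0$.

We claim that $J_0(w):=\CVaR[(\frac12\|w-x_j\|^2)_j]$ is minimized at $w_0:=\bar x/n$. Write $\bar x=\sum_{j\le N_0}\theta_jx_j$ as a convex combination, and put $\theta_j=1$ for $j>N_0$. At $w_0$, the $n-1$ added vectors have the largest costs. Among the others, $\theta_j>0$ only if $x_j\cdot\bar x$ is minimal, that is, only if $\|w_0-x_j\|$ is maximal. Since $\sum_j\theta_j(w_0-x_j)=0$, the conditions \eqref{eq:saddle} hold and the claim follows. Note that $J_0(w_0)\le5$.

Let $\chi_j$ be, on each element, the multiple of a rescaled fixed smooth bump whose mean value is $x_j'/y_d'$. Then $A[\chi_j]y_d=Lx_j$, and $\|\chi_j\|_{C^2}\le Ch^{-4}$ by inverse inequalities. Put $\kappa_j:=1+\eps\chi_j$ with $\eps:=c_1h^4(\delta/n)^2$. For small $c_1$ these coefficients are $2$-regular, and their element means, which determine the stiffness matrices, are explicit. In the variable $w$ defined by $u=L(y_d+\eps w)$,
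\[
A_j^{-1}u-y_d=\eps E_j(w-x_j),\qquad E_j^{-1}=I+\eps W[\chi_j]^* .
\]
By Lemma~\ref{lem:comparison}, $\|E_j-I\|\le Cc_1(\delta/n)^2$. The objective of \eqref{eq:ocp} therefore equals $\eps^2J_0(w)$ up to a relative error $Cc_1(\delta/n)^2$. As $J_0$ is $1$-strongly convex, the minimizer $w^*$ satisfies $\|w^*-w_0\|^2\le Cc_1(\delta/n)^2$. For small $c_1$ and $c$, the vector $n\eps^{-1}(L^{-1}u-y_d)$ is thus within $\delta$ of $\bar x$. It is obtained by one tridiagonal solve.
\end{proof}

The system of inequalities $x_j\cdot w>0$, $j\le N_0$, is solvable if and only if $\bar x\ne0$. In that case $|\bar x|$ is its margin, and every point within $|\bar x|^2/2$ of $\bar x$ is a solution. If the bound of Theorem~\ref{thm:main} held for all $2$-regular samples, then every solvable dense system of this kind could be solved in time almost linear in the size of its matrix and polylogarithmic in its margin. We know of no algorithm that achieves this. This is a reduction and not an unconditional lower bound, but it explains why our analysis uses the distribution of the samples.

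\section{Conclusion}\label{sec:conc}

For Monte Carlo samples of a stationary log-normal coefficient with nonnegative covariance and $C^{1,\beta}$ paths, the unsmoothed CVaR problem \eqref{eq:ocp} can be solved to any accuracy, with probability tending to one, at nearly the cost of the tail samples plus one operation per sample. The bound is uniform in the mesh size, the regularization parameter and the confidence level. The reason is that few samples lie near the optimal Value at Risk, whatever the dimension of the control, so that the others can be discarded or merged without changing the minimizer. The analysis does not cover control constraints, additional source terms, rougher or truncated fields, or deterministic quadrature rules. For a fixed set of $K$-regular samples with equal weights, Theorem~\ref{thm:det} still applies, and what remains is to verify \eqref{eq:crowding}.

\end{document}
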